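# Detecting and counting subgroups in Gaussian graphical models: sample size versus computation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subgroups of patients or cells may differ in their networks as well as in their means, and mixtures of sparse Gaussian graphical models are often used to look for them. We determine how many subjects are needed to tell that such subgroups exist. Suppose there are $p$ variables and at most $K$ subgroups, with $K$ fixed and proportions bounded below by a small constant. The precision matrices are well conditioned and have at most $d$ nonzero entries per row. Two subgroups differ in at most $s=O(p)$ mean and precision entries, and $d^2\le\min(s,p)$. At separation $\Delta\le1$, the minimax sample size is of order $(s/\Delta^4+d/\Delta^{4K})\log p$. A polynomial-time test succeeds with order $(s^2/\Delta^4+d^{2K}/\Delta^{4K})\log p$ subjects, and low-degree and statistical query lower bounds match this up to logarithmic factors. We also obtain the trade-off between these two extremes. When the degree is bounded and all pairwise separations lie between two constants, we estimate the number of subgroups with the same trade-off and without an initial value. With unrestricted differences between networks, counting then takes order $p\log p$ subjects in principle, and about $p^2$ in polynomial time, subject to the low-degree heuristic.

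**KEYWORDS** Gaussian graphical model, minimax testing, number of subgroups, statistical–computational gap, unsupervised heterogeneity analysis

## 1 | INTRODUCTION

Patients with the same diagnosis, and cells of the same type, often fall into subgroups that are not recorded in the data. The subgroups may differ in the average levels of genes or imaging features. They may also differ only in how these variables are connected. An unsupervised analysis must first decide whether there is more than one subgroup, and then how many there are. To design or interpret such a study, one needs to know what sample size makes these decisions possible.

The usual model is a finite mixture of Gaussian graphical models (GGMs). Gao *et al.* (2016) and Hao *et al.* (2018) fit it with a given number of subgroups. Ren *et al.* (2022) start with too many subgroups and merge them by a fusion penalty on the means and precision matrices. Under minimal-signal and other conditions, they obtain a local maximizer with the correct number of subgroups. For networks of bounded degree, their sample size requirement is $n\gg p\log p$. They leave global guarantees open. The EM analyses of Hao *et al.* (2018) and Cai *et al.* (2019) likewise need a good initial value. Such results do not say when the data can reveal the subgroups, or when a feasible algorithm can find them.

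These questions have been studied for mean differences. Verzelen and Arias-Castro (2017) consider two subgroups with a common covariance matrix and an $s$-sparse mean difference of size $\Delta$. In the balanced sparse case, detection takes about $s\log p/\Delta^4$ observations if the covariance is known, and $s\log p/\Delta^8$ if it is arbitrary. Fan *et al.* (2018) and Löffler *et al.* (2022) study computational barriers for sparse mean differences. These works do not cover subgroups with different networks, or an unknown sparse network under the null hypothesis.

Other related work concerns mixtures without network structure. Manole and Khalili (2021) select the order by fusion in fixed dimension, and Gassiat and Naulet (2026) study minimax order estimation for location mixtures. Doss *et al.* (2023) show that dimension and number of components enter the estimation rate separately when the covariance is known. With arbitrary covariances, statistical query algorithms pay $p^{\Omega(K)}$ for $K$ components (Diakonikolas *et al.*, 2017).

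In this article, means and networks may both differ, and neither is known. We find the minimax sample size for detecting heterogeneity, for every fixed $K$, under the conditions in Section 2. We give a test for each computational budget, with a low-degree lower bound that matches it up to a factor $\log p$. For bounded degree and bounded separations, we also count the subgroups. Two conclusions follow. First, network sparsity confines the exponent $K$ to a term involving the degree, in place of the dimension. Second, weak differences on many edges create a quadratic gap between the statistical and low-degree thresholds, even if every variable has at most one neighbor.

## 2 | METHODS

We observe independent $X_1,\dots,X_n\in\mathbb R^p$ from
$$P=\sum_{k=1}^{K_0}\pi_kN(\mu_k,\Sigma_k),\qquad \Theta_k=\Sigma_k^{-1},$$
with all parameters, including $K_0$, unknown. Fix $K\ge2$, $M\ge2$ and $0<\pi_0\le w_K$. Here $w_K$ is the smallest weight of the $K$-point Gauss quadrature for $N(0,1)$, so $w_2=1/2$ and $w_3=1/6$. Let $d\ge2$ and $s$ be known integers with $d^2\le s\wedge p$. We assume throughout:

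**Condition 1.** $K_0\le K$ and every $\pi_k\ge\pi_0$.

**Condition 2.** Every $\Theta_k$ has eigenvalues in $[1/M,M]$ and at most $d$ nonzero entries per row.

**Condition 3.** Every $\mu_k-\mu_l$ and every $\Theta_k-\Theta_l$ has at most $s$ nonzero entries.

Condition 3 is no restriction when $s=2dp$. We measure separation by the distance in the fusion penalty of Ren *et al.* (2022),
$$b_{kl}=\big(\|\mu_k-\mu_l\|_2^2+\|\Theta_k-\Theta_l\|_F^2\big)^{1/2},\qquad b=\max_{k,l}b_{kl}.$$
For $0<\Delta\le1$, we test
$$H_0:K_0=1\qquad\text{against}\qquad H_1:b\ge\Delta .$$
The *total error* of a test is its largest type I error plus its largest type II error. Constants $c,C>0$ depend only on $(K,M,\pi_0)$ unless stated otherwise, and may change between occurrences. For a matrix, $\|\cdot\|$ is the operator norm. For a vector, $\|x\|_{(r)}$ is the Euclidean norm of its $r$ largest entries in magnitude.

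### 2.1 | Testing procedure

Choose a search size $t\in\{1,\dots,s\}$ and put
$$t'=t\wedge d,\qquad \lambda=\sqrt{\log p/n},\qquad \epsilon=\sqrt t\,\lambda,\qquad \epsilon'=\sqrt{t'}\,\lambda .$$
Let $\mathcal V_r$ be the union, over all supports of size at most $r$, of $1/8$-nets of the unit vectors on that support. Define $\mathcal B_r$ in the same way for symmetric matrices of unit Frobenius norm, whose coordinates are the unordered pairs $\{i,j\}$, with $i=j$ allowed. Both sets have $p^{O(r)}$ elements.

Split the sample into four equal parts. The last two are used only for counting. Let $\hat S_1,\hat S_2$ be the sample covariances of the first two.

**Step 1 (fit one network).** With $d_*=Kd$, minimize for each $i$
$$\|\theta\|_1+21M\sqrt{d_*}\,\|\hat S_1\theta-e_i\|_{(d_*)} .\tag{1}$$
Keep the $d_*$ largest entries of the minimizer, and call the result $\theta_i'$. As in Cai *et al.* (2011), form a symmetric matrix $\hat\Theta$ by taking whichever of $\theta'_{ij},\theta'_{ji}$ is smaller in magnitude.

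**Step 2 (covariance check).** For a symmetric matrix $F$, define
$$\operatorname{dist}_a(F)=\min_{N=N^\top,\ \|N\|\le a}\ \max_{u\in\mathcal V_{2t}}|u^\top(F-N)u| .$$
Put $\hat D=\hat\Theta\hat S_2\hat\Theta-\hat\Theta$. Reject if $\operatorname{dist}_M(\hat S_2)>C\epsilon$ or $\operatorname{dist}_{Cd\lambda}(\hat D)>C\epsilon$.

**Step 3 (projection check).** For $v\in\mathcal V_{t'}$ and $3\le j\le2K$, estimate the $j$th cumulant of $v^\top X$. Reject if some estimate exceeds $C\epsilon'$ in magnitude.

**Step 4 (quadratic check).** Let $S=\operatorname{Cov}(X)$ and
$$Q(B)=\operatorname{Var}\{(X-EX)^\top B(X-EX)\}-2\operatorname{tr}(BSBS).$$
This is the fourth cumulant tensor of $X$ applied to $B\otimes B$. Estimate it for $B\in\mathcal B_{2t}$ and for $B=vv^\top$ with $v\in\mathcal V_{2t}$. Reject if some $|\hat Q(B)|>C\epsilon$.

Steps 3 and 4 use medians of means, described in Section 2.3. If no step rejects, accept $H_0$.

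#### 2.1.1 | Rationale

A mean difference adds a low-rank term to the covariance. If it is concentrated on about $d$ variables, a single sparse network can absorb that term. The heterogeneity may then first appear in the cumulant of order $2K$, which Step 3 examines. If the mean difference is spread more widely, no sparse network can absorb it, and Step 2 finds it. A difference between networks inflates the variance of a quadratic form, which Step 4 examines. The main difficulty is to show that these effects cannot cancel.

The sparse versus low-rank distinction comes from Chandrasekaran *et al.* (2012). The statistic $\operatorname{dist}_a$ is related to the dual perturbation statistic of Berthet and Rigollet (2013). Scans of sparse projections are used by Verzelen and Arias-Castro (2017), and trading search size against sample size follows Ding *et al.* (2024).

### 2.2 | Statistical properties

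All the results are governed by
$$n_t=\frac{s^2}{t\,\Delta^4}+\frac{d^{2K}}{(t\wedge d)^{2K-1}\Delta^{4K}},\qquad 1\le t\le s .$$
Its extreme values are
$$n_s=\frac{s}{\Delta^4}+\frac{d}{\Delta^{4K}},\qquad n_1=\frac{s^2}{\Delta^4}+\frac{d^{2K}}{\Delta^{4K}} .$$

**Theorem 1.** *Under Conditions 1–3, if $n\ge Cn_t\log p$, the test with search size $t$ has total error at most $1/p$. It runs in time $(np^t)^{O(1)}$.*

The computational lower bounds concern two standard classes of procedures.

A statistic has *degree at most $t$* if it is a sum of functions, square integrable under $P_0=N(0,I)$, each depending on at most $t$ observations (Brennan *et al.*, 2021). This includes every polynomial of degree $t$ in the data. The *low-degree heuristic* takes failure of these statistics, for $t$ a power of $\log p$, as evidence against all polynomial-time tests. It is not a theorem.

A *statistical query algorithm* with sample size $n$ adaptively submits functions $\phi:\mathbb R^p\to[0,1]$. It receives $a=E_P\phi$ up to an arbitrary error of at most $\max\{1/n,\sqrt{a(1-a)/n}\}$ (Feldman *et al.*, 2017).

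**Theorem 2.** *Consider the class given by Conditions 1–3, with $s\le C_0p$. There is $c>0$, depending also on $C_0$, such that:*

1. *(All tests) If $n\le c\,n_s\log p$, every test has total error at least $0.9$.*

2. *(Low degree) If $n\le c\,n_t$, there is a prior on $H_1$ under which the mean of every statistic of degree at most $t$ is within $0.1$ null standard deviations of its mean under $P_0$.*

3. *(Statistical queries) If $j\ge2$ is even and $n\le c\,n_1/j^{2K}$, every algorithm making at most $2^j$ queries has total error at least $0.9$ for some admissible answers.*

Thus the minimax sample size is of exact order $n_s\log p$. The exponent of $s$ never depends on $K$, at any computational budget.

We next count the subgroups when they overlap.

**Theorem 3.** *Fix $d$ and $0<b_0\le b_1<\infty$. Consider all mixtures satisfying Conditions 1–3 with $b_0\le b_{kl}\le b_1$ for $k\ne l$, including those with $K_0=1$. There is an estimator $\hat K$, computable in time $(np^t)^{C}$, such that $P(\hat K=K_0)\to1$ uniformly whenever*
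$$p\to\infty\qquad\text{and}\qquad \frac{n\,t}{s^2\log p}\to\infty .$$

**Corollary 1.** *In the setting of Theorem 3, drop Condition 3, and let $b_0\le1$ and $b_1\ge2b_0$. With $c$ depending also on $(d,b_0)$:*

1. *(Statistical threshold) $K_0$ can be estimated with uniform consistency if $n\gg p\log p$, and cannot be if $n\le c\,p\log p$.*

2. *(Computational threshold) It can be so estimated in polynomial time if $n\gg p^2\log p$. If $t\le p$ and $n\le c\,p^2/t$, statistics of degree $t$ cannot distinguish $K_0=1$ from $K_0=2$, in the sense of Theorem 2.*

So the order $p\log p$ in Ren *et al.* (2022) is the right statistical order, even without a minimal-signal condition. Under the low-degree heuristic, no polynomial-time algorithm attains it in that generality. This does not contradict their theorem: our hard examples have edges of strength about $p^{-1/2}$, which their minimal-signal condition excludes when $n\ll p^2$.

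All proofs are in the Supporting Information.

### 2.3 | Computation

Fisher's $k$-statistics on $2K$ observations are unbiased for the cumulants in Step 3. For Step 4, put $Y=X_1-X_2$ and $Y'=X_3-X_4$. The covariance and fourth cumulant of $Y$ are twice those of $X$, so
$$\tfrac14(Y^\top BY-Y'^\top BY')^2-(Y^\top BY')^2\tag{2}$$
is unbiased for $Q(B)$. We evaluate these statistics on disjoint tuples from the second part of the sample, and take the median of the batch averages. Step 3 uses $\lceil Ct'\log p\rceil$ batches and Step 4 uses $\lceil Ct\log p\rceil$.

Problem (1) is convex, and $\operatorname{dist}_a$ is a semidefinite program with $p^{O(t)}$ constraints. Solving them to additive accuracy $\lambda$ changes only the constants.

The estimator $\hat K$ extracts linear and quadratic scores from $\hat D$ and $\hat Q$. It then asks how many univariate normal components are needed to fit combinations of these scores. Section C gives the details.

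## 3 | DISCUSSION

Two different obstacles limit heterogeneity analysis with GGMs. One is a small module of variables whose mean differences imitate correlation. Its cost grows exponentially in $K$ but depends on the dimension only through $\log p$. The other is a weak change on many edges of unknown location. Its exponents do not depend on $K$, but it costs about $s^2$ subjects for low-degree methods, against $s\log p$ in principle.

Several questions remain. Our constants are not tracked for growing $K$, and the ranges $s<d^2$ and $s\gg p$ are not characterized. Theorem 3 assumes bounded degree and an upper bound on the separations, and does not give the dependence on $b_0$. The computational lower bounds are proved only for the two stated classes of procedures. Finally, the tests rely on normality within subgroups. They are designed to establish thresholds and have not been evaluated numerically.

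## SUPPORTING INFORMATION

### A | Proof of Theorem 1

#### A.1 | Preliminaries

Put
$$\rho=\frac st\,\epsilon+\frac d{t'}\,(\epsilon')^{1/K}.$$
Taking the constant in Theorem 1 large makes $\rho/\Delta^2$ as small as we wish. Since $d^2\le s$ and $t\le s$, we have $\epsilon'\le\epsilon\le\rho$ and $d\lambda\le\rho$.

Write $\langle\cdot\rangle$ for the average over $k$ with weights $\pi_k$. Define
$$\eta_k=\mu_k-\langle\mu_k\rangle,\quad L=\langle\eta_k\eta_k^\top\rangle,\quad \Sigma_*=\langle\Sigma_k\rangle,\quad \Theta_*=\langle\Theta_k\rangle,\quad A_k=\Sigma_k+\eta_k\eta_k^\top-S .$$
Then $S=\Sigma_*+L$ and $\langle A_k\rangle=0$. Also $L\succeq\pi_0^2\delta\delta^\top$ for each $\delta=\mu_k-\mu_l$. Let $b_\mu=\max\|\mu_k-\mu_l\|_2$ and $b_\Theta=\max\|\Theta_k-\Theta_l\|_F$.

"With high probability" means with probability at least $1-p^{-4}$. We use three elementary facts.

**(F1)** By Condition 1, $u^\top(X-EX)$ has sub-Gaussian norm at most $C(u^\top Su)^{1/2}$. Bernstein's inequality therefore gives, with high probability,
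$$|u^\top(\hat S_i-S)v|\le C\sqrt r\,\lambda\,(u^\top Su\cdot v^\top Sv)^{1/2}$$
simultaneously for $p^{O(r)}$ fixed pairs $(u,v)$, where $1\le r\le t$.

**(F2)** With high probability, the medians of means in Steps 3 and 4 have errors at most $C\sigma\epsilon'$ and $C\sigma\epsilon$, where $\sigma$ is the standard deviation of the underlying unbiased statistic. This follows from Chebyshev's inequality in each batch, Hoeffding's inequality across batches, and a union bound.

**(F3)** If a quadratic form is bounded by $a$ in magnitude on $\mathcal V_{2t}$, it is bounded by $2\lceil s'/t\rceil a$ on all $s'$-sparse unit vectors. Indeed, its principal submatrices of size at most $2t$ have norm at most $2a$, and the vector splits into $\lceil s'/t\rceil$ pieces that are $t$-sparse. The same holds for $\mathcal B_{2t}$.

#### A.2 | Concentrated mean differences

**Lemma 1.** *Consider a univariate normal mixture satisfying Condition 1, with means $m_k$ and cumulants $\kappa_j$. For some $3\le j\le2K$, we have $|\kappa_j|\ge c\max_{k,l}|m_k-m_l|^j$.*

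*Proof.* Let $r=\max_{k,l}\max\{|m_k-m_l|,|\sigma_k^2-\sigma_l^2|^{1/2}\}$, and assume $r>0$. Cumulants of order at least three are unchanged if a constant is added to all means or to all variances. After scaling, we may therefore take $r=1$, $m_1=0$ and $\sigma_1^2=2$. These parameters form a compact set. It suffices to show that $\kappa_3,\dots,\kappa_{2K}$ cannot all vanish on it.

Suppose they do. Then the mixture has the same moments up to order $2K$ as one normal law. The difference $f$ of the two densities is a combination of at most $K+1$ normal densities. It is nonzero by identifiability (Teicher, 1963).

A nonzero combination of $m$ normal densities with distinct variances has at most $2(m-1)$ zeros (Kalai *et al.*, 2010). Sign changes survive small perturbations of the variances, so $f$ has at most $2K$ of them. The polynomial with simple roots at these points has a nonzero integral against $f$. This contradicts the equality of moments. ∎

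#### A.3 | Spread mean differences

Put $D=\hat\Theta S\hat\Theta-\hat\Theta$.

**Lemma 2.** *Suppose $b\le C$ and $d\lambda$ is sufficiently small. With high probability, $\|\hat\Theta\|\le C$ and the following hold.*

*(i) If $K_0=1$, then $\|D\|\le Cd\lambda$.*

*(ii) If $\delta=\mu_k-\mu_l\ne0$ and $w=\delta/\|\delta\|_2$, then*
$$w^\top Dw\ge c\|\delta\|_2^2-Cd\lambda-Cb^2\|w\|_{(d)} .$$

*(iii) $D=N+F$ with symmetric $N,F$ satisfying $\|N\|\le C\lambda$ and $\|F\|_F\le C$. In this part, $C$ may depend on $d$.*

*Proof.* The columns $\theta_{*i}$ of $\Theta_*$ are $d_*$-sparse. Let
$$G=S\Theta_*-I=L\Theta_*-\langle(\Sigma_k-\Sigma_*)(\Theta_k-\Theta_*)\rangle,\qquad g_i=\|Ge_i\|_2 .$$
Then $\|G\|_F\le Cb^2$. By (F1), all entries of $\hat S_1-S$ and $(\hat S_1-S)\Theta_*$ are at most $C\lambda$ in magnitude. Hence
$$r_i:=\|\hat S_1\theta_{*i}-e_i\|_{(d_*)}\le g_i+C\sqrt d\,\lambda .$$

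*Column errors.* Every vector $h$ satisfies
$$\|h\|_2\le10M\|\hat S_1h\|_{(d_*)}+\|h\|_1/(4\sqrt{d_*}).\tag{3}$$
This is trivial unless $\|h\|_1\le4\sqrt{d_*}\|h\|_2$. In that case, since $d\lambda$ is small,
$$\frac{\|h\|_2^2}{2M}\le h^\top\hat S_1h\le\Big(\|h\|_2+\frac{\|h\|_1}{\sqrt{d_*}}\Big)\|\hat S_1h\|_{(d_*)}\le5\|h\|_2\|\hat S_1h\|_{(d_*)},$$
which proves (3).

Let $\theta_{*i}+h$ minimize (1). Comparing its objective value with that of $\theta_{*i}$ gives
$$\|h\|_1-2\sqrt{d_*}\|h\|_2+21M\sqrt{d_*}\|\hat S_1h\|_{(d_*)}\le42M\sqrt{d_*}\,r_i .$$
By (3), the left side is at least $\|h\|_1/2+M\sqrt{d_*}\|\hat S_1h\|_{(d_*)}$. Applying (3) again yields $\|h\|_2\le Cr_i$. Truncation at most doubles this error. So $h_i=\theta_i'-\theta_{*i}$ satisfies $\|h_i\|_2\le C(g_i+\sqrt d\lambda)$.

*Matrix error.* The symmetric matrix $E=\hat\Theta-\Theta_*$ has $|E_{ij}|\le|h_{ij}|+|h_{ji}|$. Its row supports $J_i$ have size at most $2d_*$, so $\sum_i\|w_{J_i}\|_2^2\le2d_*$ for unit $w$. For unit vectors $u,w$, the Cauchy–Schwarz inequality gives
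$$\sum_i|u_i|\,\|h_i\|_2\|w_{J_i}\|_2\le Cd\lambda+C\|G\|_F\|w\|_{(d)} .$$
Adding the same bound with $u$ and $w$ exchanged,
$$|u^\top Ew|\le Cd\lambda+Cb^2\big(\|u\|_{(d)}+\|w\|_{(d)}\big).\tag{4}$$
In particular $\|\hat\Theta\|\le C$.

*Conclusions.* Let $H=\hat\Theta-S^{-1}=E+S^{-1}G$. Then $D=H+HSH$. If $K_0=1$, then $b=0$ and $G=0$, so (4) gives (i).

For (ii), note that $w^\top Dw\ge w^\top Ew+w^\top(\Theta_*-S^{-1})w$. Matrix inversion is operator convex, so $\Theta_*\succeq\Sigma_*^{-1}$. Also $S\succeq\Sigma_*+\pi_0^2\delta\delta^\top$. The Sherman–Morrison formula now gives
$$w^\top(\Theta_*-S^{-1})w\ge\frac{\pi_0^2(w^\top\Sigma_*^{-1}\delta)^2}{1+\pi_0^2\delta^\top\Sigma_*^{-1}\delta}\ge c\|\delta\|_2^2 .$$
Together with (4), this proves (ii).

For (iii), let constants depend on $d$, so that $|E_{ij}|\le C_1(\lambda+g_i+g_j)$. The entries of $E$ of magnitude at most $2C_1\lambda$ form a matrix of operator norm at most $C\lambda$. The others are at most $2C_1(g_i+g_j)$ in magnitude, and form a matrix of Frobenius norm at most $C$. Thus $H$ has a decomposition of the stated kind, and so does $H+HSH$. ∎

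#### A.4 | Network differences

The law of total variance and the variance formula for a Gaussian quadratic form give
$$Q(B)=\big\langle(\operatorname{tr}BA_k)^2+2\operatorname{tr}(BA_kBA_k)-2(\eta_k^\top B\eta_k)^2\big\rangle .\tag{5}$$
The first term is the signal. The other two can be negative, and the next lemma limits how much they can hide.

**Lemma 3.** *Suppose $b_\mu\le C$, $\epsilon$ is sufficiently small, and*
$$|Q(B)|\le C\epsilon\{1+\langle(\operatorname{tr}BA_k)^2\rangle\}\tag{6}$$
*for every $B$ examined in Step 4. Then $b_\Theta^2\le C(s\epsilon/t+b_\mu^4)$.*

*Proof.* *One block.* Since $\|A_k\|\le C$, (6) gives $|Q(vv^\top)|\le C\epsilon$ on $\mathcal V_{2t}$. The norm of a symmetric multilinear form is attained on the diagonal. Hence the supremum of a quartic form over a sphere is at most twice its maximum over a $1/8$-net, and the bound extends to all $2t$-sparse unit vectors.

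For such $v$, (5) gives $3\langle(v^\top A_kv)^2\rangle\le C\epsilon+2\langle(v^\top\eta_k)^4\rangle$. By Condition 1,
$$|v^\top A_kv|\le v^\top Wv,\qquad W=C(L+\sqrt\epsilon\,I).$$
A matrix $B$ supported on at most $t$ pairs involves at most $2t$ variables. Restricted to those variables, $A_k=W^{1/2}ZW^{1/2}$ with $\|Z\|\le1$. Therefore $|\operatorname{tr}(BA_kBA_k)|\le\operatorname{tr}(BWBW)$.

Note that $\operatorname{tr}(BLBL)=\sum_{k,l}\pi_k\pi_l(\eta_k^\top B\eta_l)^2$. Inserting these bounds in (5) and (6), we obtain for every such $B$ in the net
$$\max_k(\operatorname{tr}BA_k)^2\le C\{\epsilon+\sqrt\epsilon\operatorname{tr}(B^2L)+\operatorname{tr}(BLBL)\}.\tag{7}$$

*A partition of the differing edges.* Fix $k,l$, and let $U$ be the support of $R=\Theta_l-\Theta_k$. Put $r=\sqrt{s/t}\ge1$. The numbers of nonzero entries in the rows of $R$ sum to at most $s$, and each is at most $2d\le2\sqrt{st}$. Group the variables greedily, closing a group when its total reaches $\sqrt{st}$. This gives at most $r+1$ groups, each with total at most $3\sqrt{st}$.

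For each pair of groups, equal or not, cut the pairs of $U$ joining them into as few blocks of size at most $t$ as possible. There are at most $s/t+(r+1)^2\le5r^2$ blocks $U_a$. Each variable meets at most $3r+(r+1)\le5r$ of them.

*Summation.* Choose a net matrix $B_a$ supported on $U_a$ with
$$\operatorname{tr}B_a(A_k-A_l)\ge\tfrac12\|(A_k-A_l)_{U_a}\|_F .$$
The $B_a$ are orthonormal, so Bessel's inequality gives $\sum_a\operatorname{tr}(B_aLB_aL)\le b_\mu^4$. Since each variable meets at most $5r$ blocks, $\sum_a\|B_ax\|_2^2\le5r\|x\|_2^2$ for every $x$. Hence $\sum_a\operatorname{tr}(B_a^2L)\le5rb_\mu^2$. Summing (7) over the blocks,
$$\|(A_k-A_l)_U\|_F^2\le C(r^2\epsilon+r\sqrt\epsilon\,b_\mu^2+b_\mu^4)\le C(s\epsilon/t+b_\mu^4).$$

The matrices $A_k-A_l$ and $\Sigma_k-\Sigma_l=\Sigma_kR\Sigma_l$ differ by at most $2b_\mu^2$ in Frobenius norm. Finally,
$$\|R\|_F^2/M^2\le\operatorname{tr}(R\Sigma_kR\Sigma_l)\le\|R\|_F\|(\Sigma_k-\Sigma_l)_U\|_F ,$$
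which completes the proof. ∎

#### A.5 | Completion of the proof

We first bound the standard deviations in (F2), assuming $b_\mu\le C$. The $k$-statistics are translation invariant polynomials, so theirs are at most $C$.

For (2), condition on the subgroup labels $k,l$ of $X_1,X_2$. Then $Y^\top BY$ has mean
$$2\operatorname{tr}(BS)+\operatorname{tr}B(A_k+A_l)-2\eta_k^\top B\eta_l .$$
Its conditional fourth central moment is at most $C$, because $\|B\|_F=1$. Likewise $E(Y^\top BY')^4\le C$. So (2) has standard deviation at most $C\{1+\langle(\operatorname{tr}BA_k)^2\rangle\}$.

*Under $H_0$.* All the cumulants vanish and $A_1=0$, so Steps 3 and 4 accept by (F2). In Step 2, take $N=S$ and $N=D$, and use (F1) and Lemma 2(i). With large enough threshold constants, the type I error is at most $1/(2p)$.

*Under $H_1$.* Suppose $P$ is accepted with probability above $1/(2p)$. Then acceptance occurs together with the high-probability events used below. We show that $b^2\le C\rho$.

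First, (F1) and $\operatorname{dist}_M(\hat S_2)\le C\epsilon$ give $u^\top Su\le C$ on $\mathcal V_{2t}$, and hence $\operatorname{dist}_M(S)\le C\epsilon$. Apply (F3) in the direction of the largest mean difference. This gives $\pi_0^2b_\mu^2\le M+C\rho\le M+1$.

Second, Step 4 and (F2) now give (6). By Lemma 3, $b_\Theta^2\le C(\rho+b_\mu^4)$. Therefore
$$b^2\le C(\rho+b_\mu^2)\le C.\tag{8}$$

Third, Step 3, (F2) and Lemma 1 give $|v^\top\delta|\le C(\epsilon')^{1/(2K)}$ for every mean difference $\delta$ and every $v\in\mathcal V_{t'}$. Hence
$$\|\delta\|_{(d)}^2\le\frac d{t'}\|\delta\|_{(t')}^2\le C\rho .\tag{9}$$

Finally, suppose $b_\mu>0$, and let $w$ be the direction of the largest mean difference. Conditionally on $\hat\Theta$, (F1) bounds $|u^\top(\hat D-D)u|$ by $C\epsilon$ on $\mathcal V_{2t}$. Step 2 and (F3) then give $w^\top Dw\le C\rho$. By Lemma 2(ii), (8) and (9),
$$b_\mu^2\le C\rho+C(\rho+b_\mu^2)\min\{1,\sqrt\rho/b_\mu\}\le C\rho+Cb_\mu\sqrt\rho .$$
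So $b_\mu^2\le C\rho$, and (8) gives $b^2\le C\rho<\Delta^2$. This contradicts $H_1$. ∎

### B | Proof of Theorem 2

For a family of alternatives $P_u$ with a prior on $u$, put
$$\ell_u=\frac{dP_u}{dP_0}-1,\qquad \Gamma=E_{P_0}(\ell_u\ell_{u'}),$$
where $u,u'$ are independent draws from the prior. We construct two priors, each with the following property for some $(m,r)$:
$$0\le\Gamma\le C(\Delta^2N/m)^r,\tag{10}$$
where $N$ is a sum of $m$ independent Bernoulli variables with success probabilities at most $\alpha=\min\{1/m,\,2/\sqrt p\}$.

#### B.1 | Many weak edges

Let $m=\lfloor(s\wedge p)/4\rfloor$ and $z=\Delta^2/(8m)$. Let $u$ be a uniformly random injection from the first $m$ variables into the other $p-m$. Write $J_u$ for the adjacency matrix of the resulting matching, and set
$$P_u=\tfrac12N(0,I+\sqrt zJ_u)+\tfrac12N(0,I-\sqrt zJ_u).$$
The precision matrices have at most two nonzero entries per row and differ in $2m\le s$ entries. Their distance is $\Delta/(1-z)\in[\Delta,2\Delta]$. So $P_u$ belongs to $H_1$.

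For $N(0,I+A)$ and $N(0,I+A')$, Gaussian integration shows that the likelihood ratios have inner product $\det(I-AA')^{-1/2}$ under $P_0$. Let $\Pi$ be the $m\times m$ partial permutation matrix with entries $1\{u(i)=u'(j)\}$. Suppose it has $N$ cycles, of lengths $a_1,\dots,a_N$. Then
$$\det(I-zJ_uJ_{u'})^{-1/2}=\det(I-z\Pi)^{-1}=\prod_{i=1}^N(1-z^{a_i})^{-1}=:g(z).$$
Thus $1+\Gamma=\{g(z)+g(-z)\}/2$. For $j\ge1$, the coefficient of $z^j$ in $g$ is nonnegative and at most that in $(1-z)^{-N}$, which is at most $N^j$. Since $Nz\le1/8$, we get $0\le\Gamma\le2(Nz)^2$.

To find the law of $N$, fix $u'$ and reveal $u(1),\dots,u(m)$ in turn. At step $i$ there are $p-m-i+1>p/2$ unused images. Exactly one closes a cycle, namely $u'(j)$, where $j$ starts the path that ends at $i$. So $N$ is a sum of $m$ independent Bernoulli variables with probabilities at most $2/p\le\alpha$. This proves (10) with $r=2$ and $m\ge cs$.

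#### B.2 | A module whose means imitate correlation

This is the quadrature construction of Diakonikolas *et al.* (2017), placed on a clique. Let $(\xi_k,\pi_k)_{k\le K}$ be the Gauss quadrature for $N(0,1)$, and let $a=\Delta/2$. Fix $d$ disjoint sets of $\lfloor p/d\rfloor$ variables, and choose one variable uniformly from each. Let $u$ equal $d^{-1/2}$ on the chosen variables and zero elsewhere. Set
$$P_u=\sum_k\pi_kN(a\xi_ku,\ I-a^2uu^\top).$$
The common precision matrix is $I+a^2(1-a^2)^{-1}uu^\top$, so Conditions 1–3 hold. The nodes have variance one and hence range at least two. Thus $b\ge\Delta$.

Let $h_j$ be the orthonormal Hermite polynomials. Mehler's formula gives
$$\ell_u(x)=\sum_{j\ge1}a^j\langle h_j(\xi_k)\rangle h_j(u^\top x).$$
The coefficient $\langle h_j(\xi_k)\rangle$ vanishes for $1\le j<2K$. It is bounded in $j$, by Cramér's inequality $|h_j(x)|\le2e^{x^2/4}$. Therefore
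$$0\le\Gamma=\sum_{j\ge2K}\langle h_j(\xi_k)\rangle^2(a^2u^\top u')^j\le C(\Delta^2u^\top u')^{2K}.$$
Here $u^\top u'=N/d$, where $N$ is binomial with $d$ trials and success probability $1/\lfloor p/d\rfloor$. Since $d^2\le p$, this proves (10) with $(m,r)=(d,2K)$.

#### B.3 | The three bounds

In each part, use the prior corresponding to the larger of the two terms of $n_s$, $n_t$ or $n_1$. Put $x=Cn(\Delta^2/m)^r$, so that $n\Gamma\le xN^r$, and put $\nu=m\alpha\le1$. We have $P(N=k)\le\nu^k/k!$ and $Ee^N\le e^2$. Since $N^h\le h!\,e^N$ and $N\le m$,
$$EN^{rj}\le e^2\{r(j\wedge m)\}^{rj}.\tag{11}$$
Below, $\gamma\le1/2$ is a constant that can be made arbitrarily small by decreasing $c$.

*Part 1.* The hypothesis gives $xm^{r-1}\le(\gamma/2)\log p$. The function $k\mapsto\log(ek/\nu)/k$ decreases on $[1,m]$, and its value at $m$ is at least $\log p/(2m)$. Hence $xk^r\le\gamma k\log(ek/\nu)$ for $1\le k\le m$.

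The chi-square divergence between the prior mixture of the laws $P_u^{n}$ and $P_0^{n}$ is
$$E(1+\Gamma)^n-1\le\sum_{k\ge1}\frac{\nu^k}{k!}\Big\{\Big(\frac{ek}\nu\Big)^{\gamma k}-1\Big\}\le2\gamma\sum_{k\ge1}\frac{(ek)^{k/2}}{k!}\le C\gamma .$$
The second inequality uses $y^\gamma-1\le2\gamma\sqrt y$ for $y\ge1$. For small $\gamma$, the total variation distance is at most $0.1$.

*Part 2.* The averaged likelihood ratio is
$$\sum_{I\subset\{1,\dots,n\}}E_u\prod_{i\in I}\ell_u(X_i).$$
Its terms are orthogonal, with squared norms $E\Gamma^{|I|}$. Those with $|I|>t$ are orthogonal to every statistic of degree at most $t$. By the Cauchy–Schwarz inequality and (11), the squared shift of the mean, in null standard deviations, is at most
$$\sum_{j=1}^t\binom njE\Gamma^j\le e^2\sum_{j\ge1}\{e\,r^rx\,(t\wedge m)^{r-1}\}^j .$$
The hypothesis gives $x(t\wedge m)^{r-1}\le\gamma$, so the sum is at most $0.01$ for small $\gamma$.

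*Part 3.* Here $xj^r\le\gamma$. Answer each query $\phi$ by $a_0=E_{P_0}\phi$ whenever that answer is admissible. If it is not admissible under $P_u$, then $a_u=E_{P_u}\phi$ satisfies
$$\operatorname{Var}_{P_0}\phi\le a_0(1-a_0)\le a_u(1-a_u)+|a_u-a_0|<2n(a_u-a_0)^2 .$$
The Cauchy–Schwarz inequality in $L^2(P_0^j)$ gives
$$E_u(a_u-a_0)^j\le(E\Gamma^j)^{1/2}(\operatorname{Var}_{P_0}\phi)^{j/2}.$$
By Markov's inequality and (11), the prior probability that $a_0$ is inadmissible is at most $e(2r^r\gamma)^{j/2}\le0.1\cdot2^{-j}$.

Fix the algorithm's random seed, and take a union bound over the queries it makes under $P_0$. With prior probability at least $0.9$, it behaves identically under $P_u$ and $P_0$. ∎

### C | Proofs of Theorem 3 and Corollary 1

In this section, constants may also depend on $d,b_0,b_1$. The hypothesis says that $s\epsilon/t\to0$.

#### C.1 | The estimator

Solve two convex feasibility problems:

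- Find a symmetric matrix $F_1$ with $\|F_1\|_F\le C$ and $\operatorname{dist}_{C\lambda}(\hat D-F_1)\le C\epsilon$.
- Find a quadratic form $F_2$ on symmetric matrices, with Hilbert–Schmidt norm at most $C$, such that $|F_2(B)-\hat Q(B)|\le C\epsilon$ on $\mathcal B_{2t}$.

If either is infeasible, output $K$. Otherwise, let $(v_a)$ and $(B_a)$ be orthonormal eigenbases of $F_1$ and $F_2$. For $1\le h\le p$, obtain $B_a^{[h]}$ from $B_a$ by setting its $h$ largest eigenvalues in magnitude to zero. Then $\|B_a^{[h]}\|\le h^{-1/2}$.

Let $\bar x$ be the mean of the third part of the sample, and put $z=x-\bar x$. The *scores* are the $O(p^3)$ functions
$$z_i,\qquad z_i+z_j,\qquad v_a^\top z,\qquad z^\top B_a^{[h]}z .$$
With $J=K(K-1)/2$, consider all variables
$$Y=\sum_{i=1}^Jc_if_i(X)+\xi ,$$
where the $f_i$ are scores, $c_i\in\{0,\dots,2J\}$, and $\xi$ is independent standard normal noise. Let $B_Y$ be the matrix of the quadratic part of $Y$.

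Let $\mathcal M_j$ consist of the univariate normal mixtures with at most $j$ components, variances in $[1,C]$, and means within $C$ of each other. Evaluate $Y$ on the fourth part of the sample. Let $j(Y)$ be the smallest $j\le K$ such that its empirical distribution is within Kolmogorov distance $C(\|B_Y\|+\lambda)$ of $\mathcal M_j$, or $K$ if there is none. Set
$$\hat K=\max_Yj(Y).$$
There are $p^{O(K^2)}$ variables $Y$. Each fit can be found to accuracy $\lambda$ by a grid search around the sample median. So the running time is as stated.

#### C.2 | The good event

With probability tending to one, uniformly over the class, the following statements hold.

(a) The conclusions of Lemma 2 hold.

(b) Both programs are feasible, $\operatorname{dist}_{C\lambda}(D-F_1)\le C\epsilon$, and $|F_2-Q|\le C\epsilon$ on $\mathcal B_{2t}$. For the first program, use Lemma 2(iii) and (F1). For the second, use (F2) and note that $Q$ is feasible. Indeed, $\|A_k\|_F\le C$, so (5) bounds the Hilbert–Schmidt norm of $Q$.

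(c) $\|B_a(\bar x-EX)\|_2\le1$ for all $a$, by sub-Gaussian concentration.

(d) Every $Y$ has empirical distribution within $C\lambda$ of its law, by the Dvoretzky–Kiefer–Wolfowitz inequality.

We work on this event. By (c), every score has bounded variance within subgroups, and its subgroup means differ by at most $C$.

We use the following result of Chatterjee (2009). Let $Z$ be a standard normal vector and $f$ a twice continuously differentiable function. The total variation distance between $f(Z)$ and the normal law with the same mean and variance $\sigma^2$ is at most
$$2\sqrt5\,(E\|\nabla f\|_2^4)^{1/4}(E\|\nabla^2f\|^4)^{1/4}/\sigma^2 .$$
Within each subgroup, this bound for $Y$ is at most $C\|B_Y\|$. So the law of $Y$ is within $C\|B_Y\|$ of the mixture $P_Y\in\mathcal M_{K_0}$ having the same subgroup proportions, means and variances. By (d), $\hat K\le K_0$.

#### C.3 | No subgroup is missed

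Suppose $\hat K<K_0$ along an infinite sequence of models and of outcomes in the good event. We pass to subsequences freely, and take $K_0\ge2$ constant.

*Claim.* There is $c'>0$, which may depend on the sequence, with the following property. For every fixed $h$ and every $k\ne l$, eventually some score with quadratic part of norm at most $h^{-1/2}$ has means or variances in subgroups $k$ and $l$ that differ by at least $c'$.

Put $\delta=\mu_k-\mu_l$ and $T=\Sigma_k-\Sigma_l$. There are three cases.

*Case 1: some entry of $\delta$ or $T$ stays bounded away from zero.* A score $z_i$ or $z_i+z_j$ works.

*Case 2: the largest entries of $\delta$ and $T$ tend to zero, but $\|\delta\|_2$ stays bounded away from zero.* Then $w=\delta/\|\delta\|_2$ has $\|w\|_{(d)}\to0$. By Lemma 2(ii), (b) and (F3), $w^\top F_1w$ stays above a positive constant. Expanding in the eigenbasis,
$$w^\top F_1w\le\|F_1\|_F\Big\{\sum_a(v_a^\top w)^4\Big\}^{1/2}\le C\max_a|v_a^\top w| .\tag{12}$$
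So some score $v_a^\top z$ separates the two means.

*Case 3: $\|\delta\|_2\to0$ and the largest entry of $T$ tends to zero.* Then $c\le\|T\|_F\le C$. The matrix $R=\Theta_l-\Theta_k=\Theta_kT\Theta_l$ has bounded degree, and its largest entry tends to zero. Hence $\|R\|\to0$ and $\|T\|\to0$.

The last two terms of (5) therefore tend to zero at $B=T$, while $\operatorname{tr}T(A_k-A_l)=\|T\|_F^2+o(1)$. So $Q(T)\ge c$ eventually.

The matrix $T$ need not be sparse, but
$$T=\frac1M\sum_{j\ge1}\{(I-\Theta_k/M)^j-(I-\Theta_l/M)^j\}.$$
By telescoping, the $j$th term has at most $jd^{j-1}s$ nonzero entries and Frobenius norm at most $Cj(1-M^{-2})^{j-1}$. Thus, to any fixed accuracy in Frobenius norm, $T$ is $O(s)$-sparse. Both $Q$ and $F_2$ have bounded norm, so (b) and (F3) give $F_2(T)-Q(T)\to0$.

As in (12), some $B_a$ then has $|\operatorname{tr}B_aT|\ge c$. For fixed $h$,
$$|\operatorname{tr}(B_a-B_a^{[h]})T|\le\sqrt h\,\|T\|\to0 .$$
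By (c) and $\|\delta\|_2\to0$, the two means of $z^\top B_a^{[h]}z$ eventually differ by at least $c/2$. This constant does not depend on $h$, which proves the claim.

*Combining the scores.* Take one such score for each pair of subgroups. For each pair, the relevant difference of means or variances of $Y$ is a polynomial of degree at most two in $(c_i)$. Its coefficients are bounded, and one of them has magnitude at least $c'$.

The product of these polynomials is nonzero and has degree at most $2J$. It therefore cannot vanish on all of $\{0,\dots,2J\}^J$. By compactness of the set of possible coefficients, some grid point makes all the differences at least $c''>0$ in magnitude, with $c''$ independent of $h$.

For this $Y$, the mixture $P_Y$ has $K_0$ components with weights at least $\pi_0$ and parameters separated by $c''$. Up to translation, such mixtures form a compact family. By identifiability (Teicher, 1963), their Kolmogorov distance from $\mathcal M_{K_0-1}$ is at least some $\zeta>0$, again independent of $h$.

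On the other hand, $j(Y)\le\hat K<K_0$ and $\|B_Y\|\le Ch^{-1/2}$. Together with (d), this gives $\zeta\le C(h^{-1/2}+\lambda)$. Since $\lambda\to0$, taking $h$ large yields a contradiction. Hence $\hat K=K_0$ on the good event eventually, which proves Theorem 3. ∎

*Proof of Corollary 1.* For the upper bounds, apply Theorem 3 with $s=2dp$ and with $t=s$ or $t=1$. For the lower bounds, take the prior of Section B.1 with $\Delta=b_0$. It has $m=\lfloor p/4\rfloor$, $K_0=2$ and $b_{12}\in[b_0,2b_0]$. Parts 1 and 2 of Section B.3 apply to it directly. ∎
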